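# Technical Report: The Lifetime of On-Policy Adaptive Control for Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westenbroek et al. showed that a policy-gradient rule can adapt a feedback linearizing controller online. Their error bounds hold at all times, under the assumption that the state and parameters remain bounded. This paper determines how long tracking lasts without that assumption. With sampling period $h$, persistent excitation and an almost periodic reference, a controller started at the true parameters loses tracking at time $\exp((\kappa+o(1))h^{-3/4})$. The constant $\kappa$ is the value of an impulse control problem. It is the same for all probing amplitudes $h\ll\sigma\ll h^{1/8}$, and the running-average baseline does not change it. On shorter exponential horizons the largest error has exact order $\sigma h^{-1/8}$. For an integrator, $\kappa=\frac43\,6^{1/4}$ and the closed loop diverges almost surely.

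## I. Introduction

An adaptive controller is meant to run for as long as the plant does. When its update is random, an event that is negligible over one experiment may decide its long-term behavior. A useful guarantee must therefore say how long it is valid.

We study this question for the model-free scheme of [1]. That scheme holds the input for $h$ seconds, adds Gaussian probing noise of variance $\sigma^2$, and takes one policy-gradient step per sample. Theorem 1 of [1] bounds the deviation of the tracking and parameter errors from their mean by
$$O\big(\sigma^{-1}\sqrt{h\ln(2/\lambda)}\big)$$
with probability $1-\lambda$, at each sampling time and for every $\lambda$. It assumes that the noise, state and parameters are almost surely bounded. The effect of baselines is left open.

We remove the boundedness assumptions and prove matching upper and lower bounds on the time at which tracking is lost. Its logarithm has order $h^{-3/4}$ for every plant satisfying the assumptions of Section II. Tuning $\sigma$ anywhere in $[h,1]$ cannot improve this order.

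The exponent has a simple heuristic explanation. For a scalar integrator, the parameter error divided by $\sigma$ obeys
$$z_{k+1}=z_k-\tfrac h2(z_k+g_k)^2g_k,\qquad g_k\sim\mathcal N(0,1).$$
Through the term $hg_k^3$, one large probe moves $z$ to a level $Z$ at a cost in log-probability of order $(Z/h)^{2/3}$. Through the term $hz_k^2g_k$, many slightly biased probes then carry it to infinity at a cost of order $1/(hZ^2)$. The total is smallest at $Z\asymp h^{-1/8}$, where it has order $h^{-3/4}$. The Appendix proves the resulting law for general nonlinear plants, including the constant.

### A. Related Work

The closest instability results are those of Lauand and Meyn [2], who study the recursion above with $\pm1$ probes. They prove divergence from large initial conditions, and divergence with positive probability when the exploration gain vanishes. For a constant gain they find an invariant interval around the optimum. They also give a stabilizing modification. Han and Yang [3] show that the noise-to-signal ratio of REINFORCE can blow up near an optimum, and deduce a positive probability of escape. Doubly exponential growth on rare events is familiar from Euler schemes [4]. These works do not determine a time to failure.

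Exit times of order $\exp(c/h)$ are typical for light-tailed perturbations [5], [6]. With heavier tails, exit occurs by a large jump [7], and such models have been applied to policy search [8]. The competition between a Gaussian cost and a concave jump cost goes back to Nagaev [9]; see [10] for paths with concave jump costs. In our problem the competition takes place at a distance that diverges as $h\to0$, and it leaves a finite cost for escaping to infinity. The idea of obtaining large deviations from Gaussian isoperimetry and shifts is borrowed from [11], [12].

### B. Preliminaries

Throughout,
$$t_k=kh,\qquad L=h^{-3/4},\qquad \ell=\ln(1/h),\qquad \varepsilon=\sigma h^{-1/8}.$$
Limits are taken as $h\to0$, and $a\ll b$ means $a/b\to0$. Estimates are asserted for sufficiently small $h$. Constants may depend on the system and on quantities declared fixed, but never on $h$, $\sigma$ or time.

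We use four standard facts. In the first two, $g$ is a standard Gaussian vector and $\mathcal G$ is a closed set.

* **(F1)** If $\mathbb P(g\in\mathcal G)\ge\frac12$, then $\mathbb P(\operatorname{dist}(g,\mathcal G)>t)\le e^{-t^2/2}$ [11].
* **(F2)** If $\mathcal G=-\mathcal G$, then $\mathbb P(g\in\mathcal G+a)\ge e^{-|a|^2/2}\,\mathbb P(g\in\mathcal G)$.
* **(F3)** Let finitely many $g_j$ be independent standard Gaussians under $\mathbb P$, and conditionally $\mathcal N(\mu_j,I)$ given the past under $\mathbb Q$. If $\sum|\mu_j|^2\le E$ surely, then $\mathbb P(\mathcal A)\ge e^{-E}\mathbb Q(\mathcal A)^2$. This follows from Cauchy–Schwarz and $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^E$.
* **(F4)** For a martingale with $N_0=0$ and positive nondecreasing numbers $b_k$, we have $\mathbb P(\exists k:|N_k|\ge b_k)\le\sum_k\mathbb E(N_k-N_{k-1})^2/b_k^2$ [13].

## II. Feedback Linearization

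Consider a smooth plant $\dot x=f(x)+G(x)u$ with $q$ inputs, $q$ outputs and a well-defined vector relative degree. The vector $\xi(x)$ of outputs and their lower derivatives satisfies
$$\dot\xi=A\xi+B\big(b(x)+D(x)u\big),\qquad B^TB=I,$$
where the decoupling matrix $D(x)$ is invertible. The reference satisfies $\dot\xi_d=A\xi_d+B\nu_d$, and the tracking error is $e=\xi(x)-\xi_d(t)$. With $A+BK$ Hurwitz, the exact tracking controller is
$$u_*(t,x)=D(x)^{-1}\big(-b(x)+\nu_d(t)+Ke\big).$$

As in [1], the learned controller is affine in its parameter $\theta$ and equals $u_*$ at some $\theta^*$. With $\phi=\theta-\theta^*$, it has the form
$$\hat u(\theta,t,x)=u_*(t,x)+\Psi(t,x)\phi .$$
The columns of $\Psi$ are $\beta_i(x)$ and $\alpha_j(x)(\nu_d+Ke)$, for smooth basis functions $\beta_i,\alpha_j$. The regressor is $W=D\Psi$.

**Assumption 1.** The signals $\xi_d,\nu_d$ are bounded and Lipschitz on $\mathbb R$. The system $\dot x=f+Gu_*$ has a bounded solution $x_d$ on $\mathbb R$ with $e\equiv0$, and its linearization about $x_d$ is uniformly exponentially stable.

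This is a local minimum-phase condition. A bar denotes evaluation along $x_d$, as in $\bar W(t)=W(t,x_d(t))$.

**Assumption 2.** For some $\delta>0$, the matrices $\int_t^{t+\delta}\bar W^T\bar W$ are uniformly positive definite.

**Assumption 3.** The pair $(\bar\Psi,\bar D)$ is almost periodic. That is, for each $\eta>0$, the time shifts that change it by at most $\eta$ in supremum norm have bounded gaps.

Assumptions 1 and 3 hold when $\xi$ is a diffeomorphism and the reference is a finite sum of sinusoids, as for the double pendulum in [1]. All three assumptions are in force from now on. They concern only the nominal trajectory.

## III. Adaptive Control

### A. Idealized continuous-time behavior

The ideal parameter dynamics in [1] are $\dot\phi=-W^TW\phi$. To describe rare events we add two controls, one for each mechanism in the Introduction. A *control* consists of a square-integrable function $v$ and finitely many impulses $a_i\in\mathbb R^q$ at distinct times $\vartheta_i$. It drives the right-continuous path
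$$\dot Y=-\bar W^T\bar WY-\tfrac12|\bar WY|^2\bar\Psi^Tv,\qquad Y(\vartheta_i)-Y(\vartheta_i-)=-\tfrac12|\bar Da_i|^2\bar\Psi^Ta_i. \tag{1}$$
Its *cost* is $\frac12\int|v|^2+\frac12\sum|a_i|^2$.

Let $\kappa(R)$ be the infimal cost of steering $Y$ from $0$ to $\{|Y|\ge R\}$, over all starting times and finite durations. Define
$$\kappa=\sup_{R>0}\kappa(R).$$
This number depends only on $(\bar\Psi,\bar D)$. In particular, it does not depend on the gain $K$.

**Lemma 1.** Let $Y,Y'$ solve (1) with the same control, of cost at most $c$, and suppose $|Y|,|Y'|\le R$ on $[s,t)$. Then, with $\zeta>0$ and constants independent of $s$ and $t$,
$$|Y(t)-Y'(t)|\le e^{CR^2c}|Y(s)-Y'(s)|, \tag{2}$$
$$|Y(t)|\le Ce^{-\zeta(t-s)}|Y(s)|+C(R^2\sqrt c+c^{3/2}). \tag{3}$$
Moreover, $\kappa>0$ and $\kappa(R)\le CR^{2/3}$.

### B. Sampled-data parameter updates with policy gradients

Let $g_k$ be independent $\mathcal N(0,I_q)$ vectors, and let $\mathcal F_k$ be generated by $g_0,\dots,g_{k-1}$. A subscript $k$ on $\Psi,D,W$ denotes evaluation at $(t_k,x_k)$. With $\bar A=I+h(A+BK)$, the scheme of [1] is
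$$u_k=\hat u(\theta_k,t_k,x_k)+\sigma g_k,\qquad \mathcal R_k=\tfrac12\Big|\frac{e_{k+1}-\bar Ae_k}{h}\Big|^2,$$
$$\theta_{k+1}=\theta_k-\frac h\sigma(\mathcal R_k-S_k)\Psi_k^Tg_k.$$
The input $u_k$ is held on $[t_k,t_{k+1})$, and the baseline $S_k$ is $\mathcal F_k$-measurable. We call the baseline *small* if $|S_k|\le\sigma^2h^{-1/10}$ for all $k$. This includes the choice $S_k=0$ analyzed in [1].

Put $\chi=x-x_d$. For a fixed tolerance $r>0$, the *lifetime* is
$$T=\inf\{t\ge0:|\chi(t)|\ge r\}.$$
An *exact start* means $x(0)=x_d(0)$ and $\theta_0=\theta^*$.

We use the scaled variables
$$z_k=\phi_k/\sigma,\qquad y_k=\phi_k/\varepsilon=h^{1/8}z_k,\qquad p_k=W_kz_k,\qquad s_k=S_k/\sigma^2.$$
As a function of the probe $g$, the residual $(e_{k+1}-\bar Ae_k)/(h\sigma)$ is
$$\rho_k(g)=B(p_k+D_kg)+d_k(g),$$
which defines the sampling error $d_k$. The update becomes
$$z_{k+1}=z_k-hF_k(g_k)\Psi_k^Tg_k,\qquad F_k(g)=\tfrac12|\rho_k(g)|^2-s_k. \tag{4}$$

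The remaining lemmas concern a *clipped process*. In it, $g_k$ is projected onto the ball of radius $h^{-1/2}$ in the plant input and inside $d_k$, and nowhere else. The probability that clipping occurs during $\exp(h^{-4/5})$ given steps is at most $e^{-1/(3h)}$. The theorems concern the original process.

**Lemma 2.** There are $C_1,r_0>0$ such that the following holds for $r\le r_0$ and $h\le\sigma\le1$. Let $\tau$ be the first $k$ for which $T\le t_k$ or $h|\hat u(\theta_k,t_k,x_k)|>2C_1r$. Then $|T-t_\tau|\le h$. For $k<\tau$, the matrices $\Psi_k,D_k,D_k^{-1}$ are uniformly bounded, and
$$|p_k|\le h^{-2},\qquad |d_k|\le C+\tfrac12|p_k|,\qquad \operatorname{Lip}d_k\le C, \tag{5}$$
$$|d_k|\le C(h/\sigma+\sigma+h\sigma|p_k|^2),\qquad \operatorname{Lip}d_k\le C(\sqrt h+h\sigma|p_k|), \tag{6}$$
$$\|\Psi_{k+1}-\Psi_k\|+\|D_{k+1}-D_k\|\le Ch(1+\sigma|z_k|+|g_k|). \tag{7}$$
With $m_0=\lceil\delta/h\rceil$ and some $c_0>0$,
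$$h\sum_{j=k}^{k+m_0-1}W_j^TW_j\succeq c_0I\qquad\text{if }k+m_0\le\tau. \tag{8}$$
For $t_i\le t\le t_\tau$,
$$|\chi(t)|\le Ce^{-c_0(t-t_i)}|\chi(t_i)|+C\sigma h\sum_{t_i\le t_k<t}e^{-c_0(t-t_k)}(1+|z_k|+|g_k|). \tag{9}$$

We fix $r\in(0,r_0]$ from now on.

### C. Lifetime analysis

In this subsection the baseline is small. The first two lemmas show that $\kappa(\cdot)$ measures the cost of an excursion of $y$.

**Lemma 3.** Let $h\ll\sigma\ll h^{1/8}$, and fix $R>0$ and $0<c<\kappa(R)$. From an exact start, for every $N\ge1$, the following holds with probability at least $1-Ne^{-cL}$:
$$\tau>N,\qquad |y_k|\le R+1\ \text{ and }\ |\chi(t_k)|\le C\varepsilon\quad\text{for all }k\le N.$$

**Lemma 4.** Let $h\ll\sigma\ll h^{1/8}$, and fix $R>0$ and $c>\kappa(2R)$. There is $H$ such that, on $\{k<\tau\}$, with conditional probability at least $e^{-cL}$ given $\mathcal F_k$, some $j\in[k,k+H/h]$ has $j=\tau$ or $|y_j|>R$.

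The approximation (1) is available only for bounded $y$, where the physical errors are still vanishingly small. The next lemma covers the remaining distance to failure. Its proof changes the law of the probes so that the gradient flow runs backward. Persistent excitation then forces the parameter error to grow.

**Lemma 5.** Let $h\le\sigma\le1$. On $\{k<\tau,\ |z_k|\ge h^{-1/8}\}$,
$$\mathbb P(\tau\le k+C\ell/h\mid\mathcal F_k)\ge\exp\Big(-\frac{C}{h|z_k|^2}-C\ell^2\Big).$$

**Theorem 1.** Under Assumptions 1–3, $0<\kappa<\infty$. Let the baseline be small.

**(a)** For every initial condition and every $\sigma\in[h,1]$, we have $\mathbb ET\le\exp(Ch^{-3/4})$.

If the start is exact and $h\ll\sigma\ll h^{1/8}$, then the following also hold.

**(b)** $h^{3/4}\ln T\to\kappa$ in probability.

**(c)** For each $c\in(0,\kappa)$ there are $R_1,R_2>0$ such that, with probability tending to one,
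$$R_1\sigma h^{-1/8}\le\max_{t_k\le\exp(ch^{-3/4})}\big(|\chi(t_k)|+|\phi_k|\big)\le R_2\sigma h^{-1/8}.$$

**(d)** $h^{3/4}\ln\mathbb P\big(T\le\ln^2(1/h)\big)\to-\kappa$.

Take $\sigma^2=h$, the scale singled out in [1]. There the deviation bound of [1] does not tend to zero, even at a single time. From an exact start, part (c) gives an error of exact order $h^{3/8}$ over an exponentially long horizon. Part (b) shows that the exponent of this horizon cannot exceed $\kappa$. Part (d) gives the corresponding limit on the confidence attainable over short runs.

**Remark 1.** Bounding the probing noise does not prevent failure. If $h\ll\sigma\ll h^{3/8}$, then with probability tending to one all probes up to time $e^{2\kappa L}$ satisfy $|\sigma g_k|\le C\sigma h^{-3/8}\to0$. Parts (b) and (c) therefore remain true when the probes $\sigma g_k$ are clipped at any fixed level, so that Assumption 4 of [1] holds. By (9), the same probes would cause only a vanishing error if adaptation were switched off.

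### D. Variance reduction via baselines

The simulation in [1] subtracts an average of past rewards, and [1] asks for an analysis of such baselines. This baseline need not be small on every sample path, so it requires a separate argument.

**Theorem 2.** Parts (b) and (c) of Theorem 1 hold, with the same $\kappa$, for $S_0=0$ and $S_k=k^{-1}\sum_{j<k}\mathcal R_j$.

By the time the decisive excursion occurs, the average contains too many samples to react to it.

## IV. Example

When the coefficients are constant and the decoupling matrix is scalar, the control problem has a closed-form solution.

**Theorem 3.** If $\bar\Psi$ is constant and $\bar D$ is a constant multiple of the identity, then
$$\kappa=\tfrac43\,6^{1/4}\,\|\bar W\|^{-3/2}.$$

In the optimal escape constructed in the proof, a single probe pays three quarters of the cost. A gradual climb pays the rest.

Now consider $\dot x=u$ in $\mathbb R^q$, with zero reference, $K=-I$, $\hat u=-x+\theta$ and no baseline. Here $\Psi=D=W=I$ and $d_k=0$, so $\kappa=\frac43\,6^{1/4}\approx2.087$. In this example the failure is permanent.

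**Theorem 4.** For this plant, all small $h$, every $\sigma>0$ and every initial condition,
$$|\theta_k|\to\infty\quad\text{and}\quad|x_k|+|x_{k+1}|\to\infty\qquad\text{almost surely}.$$
From an exact start, the following hold with probability tending to one:

* If $c<\kappa$, then $|\theta_k|\le C\sigma h^{-1/8}$ for all $k\le e^{cL}$.
* If $c>\kappa$, then $|\theta_k|\ge\sigma h^{-2}$ for all $k\ge e^{cL}$.

Thus the conclusion of Theorem 1 of [1] is false without its boundedness assumptions, even for an integrator whose controller is initially exact.

## V. Conclusion

Without assumed boundedness, on-policy adaptive feedback linearization tracks for a time $\exp((\kappa+o(1))h^{-3/4})$ and then fails. Within the ranges studied, the probing amplitude, the feedback gain and the running-average baseline all leave $\kappa$ unchanged.

The results are asymptotic in $h$, and the lower bounds on the lifetime assume an exact start. They do not cover baselines that react during an excursion, projected updates, or the state-dependent exploration of [2]. These are natural ways to seek a longer lifetime.

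## Appendix

### A. Auxiliary lemma

Let $\mathcal G_m$ be the set of $(\omega_0,\dots,\omega_{m-1})$ such that $\max_k|\omega_k|\le\ell$ and
$$\max_{j\le m}\Big(\Big|h\sum_{k<j}\omega_k\Big|+\Big\|h\sum_{k<j}(\omega_k\omega_k^T-I)\Big\|\Big)\le\ell\sqrt h .$$
This set is closed and symmetric. For fixed $H$ and $m\le H/h$, its Gaussian measure is at least $\frac12$, by the Gaussian tail bound and Kolmogorov's inequality.

Call $m\le H/h$ consecutive probes *$c$-admissible* if
$$g_{i+k}=\omega_k+h^{-3/8}a_k,\qquad \omega\in\mathcal G_m,\qquad \tfrac12\sum_k|a_k|^2\le c.$$
On such a window,
$$h\sum(1+|g|^2)\le C,\qquad h\sum|g|^3\le Ch^{-1/8}. \tag{10}$$

Given a starting time $s$, associate a control with $(a_k)$ as follows. If $|a_k|\le h^{1/4}$, set $v=a_k/\sqrt h$ on $[s+t_k,s+t_{k+1})$. Otherwise set $v=0$ there and apply the impulse $a_k$ at time $s+t_{k+1}$. This control has cost exactly $\frac12\sum|a_k|^2$.

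**Lemma 6.** Fix $H,R,c$. Let $h\ll\sigma\ll h^{1/8}$, let the baseline be small, and suppose the $m\le H/h$ probes starting at index $i$ are $c$-admissible. Let $j\le m$ satisfy $i+j\le\tau$. Suppose that for all $k<j$,
$$|y_{i+k}|\le R,\qquad \|(\Psi_{i+k},D_{i+k})-(\bar\Psi,\bar D)(s+t_k)\|\le\eta.$$
If $\eta$ is sufficiently small, the solution of (1) with $Y(s)=y_i$ and the associated control satisfies
$$\sup_{0\le t\le t_j}|Y(s+t)-y_{i+\lfloor t/h\rfloor}|\le C\eta+o(1),$$
uniformly over all such data.

*Proof.* Relabel so that $i=0$. All sums are over $k<j$. By (4),
$$y_{k+1}-y_k=-\tfrac12h^{7/8}|W_ky_k|^2\Psi_k^Tg_k-h\Psi_k^Tg_kg_k^TD_k^TW_ky_k-\tfrac12h^{9/8}|D_kg_k|^2\Psi_k^Tg_k+E_k, \tag{11}$$
where
$$|E_k|\le Ch^{9/8}\big[(|p_k|+|g_k|+|d_k|)|d_k|+|s_k|\big]|g_k|.$$
Here $|p_k|\le Ch^{-1/8}$, so $|d_k|=o(1)$ by (6). Hence $\sum|E_k|=o(1)$ by (10). By (7), (10) and (11), the sequence $(y_k,\Psi_k,D_k)$ has total variation $O(h^{-1/8})$.

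Substitute $g_k=\omega_k+h^{-3/8}a_k$ in the three main terms of (11). The following estimates hold for every partial sum.

* In the first term, summation by parts bounds the contribution of $\omega$ by $Ch^{-1/8}\cdot\ell\sqrt h\cdot h^{-1/8}=C\ell h^{1/4}$.
* In the second term, Cauchy–Schwarz gives $h\sum\|g_kg_k^T-\omega_k\omega_k^T\|=O(h^{1/8})$. Summation by parts then replaces $\omega_k\omega_k^T$ by $I$, with error $O(\ell h^{3/8})$.
* In the third term, replacing $g_k$ by $h^{-3/8}a_k$ has error at most $Ch^{9/8}\sum(|\omega_k|^3+h^{-3/4}|\omega_k||a_k|^2)=O(\ell h^{1/8})$.

Up to a cumulative error $o(1)$, the increments of $y$ are therefore
$$-hW_k^TW_ky_k-\tfrac12\sqrt h\,|W_ky_k|^2\Psi_k^Ta_k-\tfrac12|D_ka_k|^2\Psi_k^Ta_k.$$
We may drop the middle term when $|a_k|>h^{1/4}$ and the last term when $|a_k|\le h^{1/4}$. The total error is at most $Ch^{1/4}\sum|a_k|^2=o(1)$.

Since $\sum(h+\sqrt h|a_k|+|a_k|^3)\le C$, passing to the nominal coefficients, which are Lipschitz in time, adds an error $C\eta+o(1)$. The integral of $1+|v|$ over one step is $o(1)$. Thus $y_{\lfloor t/h\rfloor}$ satisfies the integral form of (1) with uniform error $C\eta+o(1)$.

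Subtract the equation for $Y$. The impulses cancel. On the ball of radius $R+1$, the vector field has Lipschitz constant $C(1+|v|)$, whose integral is bounded. Grönwall's inequality gives the claimed estimate, which also keeps $Y$ in that ball before time $s+t_j$. ∎

### B. Proof of Lemma 1

The difference $\Delta=Y-Y'$ has no jumps, and
$$\tfrac12\tfrac d{dt}|\Delta|^2\le-|\bar W\Delta|^2+CR|\bar W\Delta||\Delta||v|\le CR^2|v|^2|\Delta|^2.$$
This gives (2). By Assumption 2, $\dot Y=-\bar W^T\bar WY$ is uniformly exponentially stable [14, Ch. 2]. Variation of constants, Cauchy–Schwarz and $\sum|a_i|^3\le(2c)^{3/2}$ give (3).

Applying (3) from $0$ until $|Y|$ first reaches or exceeds $1$ shows that $\kappa(1)>0$. A single impulse at a time when $\bar\Psi\ne0$ gives $\kappa(R)\le CR^{2/3}$. ∎

### C. Proof of Lemma 2

All coefficients and their spatial derivatives are bounded and Lipschitz in time on the tube $|\chi|\le1$. The constants in this proof do not depend on $r$.

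Suppose $|\chi|\le r$ throughout a step with input $u$. Then
$$B^T(e_{k+1}-e_k)=hD_ku+O\big((r+h)h|u|+h\big),$$
and the left side is $O(r)$. For $r_0$ small and $h\le r$, this forces $h|u|\le C_1r$, which defines $C_1$. A clipped probe changes $hu$ by at most $\sqrt h$. Hence $T\le t_{\tau+1}$, and $|T-t_\tau|\le h$ follows.

For $k<\tau$, every clipped input has $h|u|\le3C_1r$. Hence $|\chi|\le Cr\le1$ during the step, and
$$|x(t)-x_k|\le Ch(1+|u|),\qquad \|\partial_ux(t)\|\le Ch. \tag{12}$$
Write $\dot e=V(t,x,u)$. Since $V(t_k,x_k,u)=(A+BK)e_k+BD_k(u-u_*(t_k,x_k))$, we have
$$\sigma d_k=\frac1h\int_{t_k}^{t_{k+1}}\big[V(t,x(t),u)-V(t_k,x_k,u)\big]dt.$$
By (12), the right side is $O(h(1+|u|)^2)$, and its derivative in $u$ is $O(h(1+|u|))$. Substituting $|u|\le C(1+\sigma|p_k|+\sigma h^{-1/2})$ gives (6). The definition of $\tau$ gives $h\sigma|p_k|\le Cr$, so (5) follows for small $r_0$.

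Estimate (7) follows from (12). Estimate (8) follows from Assumption 2 and $W_j=\bar W(t_j)+O(r)$.

Finally, since $h\le\sigma$, during step $k$ we have
$$|u_k-u_*(t,x(t))|\le C\sigma(1+|z_k|+|g_k|).$$
Thus $\chi$ solves the stable linearized equation of Assumption 1, with a forcing of this size and a remainder bounded by $C|\chi|^2\le Cr|\chi|$. Variation of constants and Grönwall's inequality give (9) for small $r_0$. ∎

### D. Proof of Lemma 3

Let $J$ be a large fixed integer and $m=\lceil J^2/h\rceil$. By (F1), a window of $m$ probes fails to be $c$-admissible with probability at most $e^{-cL}$. Assume that the windows starting at $0,\dots,N-1$ are all admissible.

Suppose there is a first $j\le N$ with $j=\tau$ or $|y_j|>R+1$. By (9) and (10), $|\chi|\le C\varepsilon$ on $[0,t_j]$. If $|y_j|\le R+1$, neither condition defining $\tau$ holds at $j$. Therefore $|y_j|>R+1$.

Apply Lemma 6 from $i=\max(0,j-m)$, with $s=t_i$ and $\eta=C\varepsilon$. It gives a path $Y$ of cost at most $c$ such that
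$$|Y|\le R+2\ \text{ on }[t_i,t_j),\qquad |Y(t_j)|\ge R+\tfrac12.$$
If $i=0$, then $Y$ starts from zero, contradicting $c<\kappa(R)$.

Otherwise, divide $(t_i,t_j]$ into $J$ intervals of length at least $J$. One of them carries cost at most $c/J$. At its right endpoint $s'$, (3) gives $|Y(s')|\le CJ^{-1/2}$.

The solution started from zero at $s'$ with the same control stays in the ball of radius $R$, because $c<\kappa(R)$. By (2), $|Y(t_j)|\le R+CJ^{-1/2}$, where $C$ does not depend on $J$. This is a contradiction for large $J$. So no such $j$ exists, and (9) gives the bound on $\chi$. ∎

### E. Proof of Lemma 4

Choose a control of cost $c'<c$ on an interval $[s',s'']$ that steers $0$ to a point of norm greater than $1.5R$. By approximation, we may assume that $v$ is continuous and that the impulses lie in the interior. Precede it by zero control on an interval $[s,s']$. By exponential stability and continuous dependence, if this interval is long enough, every solution with $|Y(s)|\le R$ ends with norm greater than $1.4R$.

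Let $m=\lfloor(s''-s)/h\rfloor$. For $k<m$, put $a_k=\sqrt h\,v(s+t_k)$, except that $a_k$ equals the impulse on a step containing one. The associated controls have costs tending to $c'$. Their continuous parts converge in $L^2$, and their impulse times converge. Hence their solutions satisfy $|Y(s+t_m)|>1.3R$, uniformly over $|Y(s)|\le R$.

Fix $\eta$ so that the error in Lemma 6 over this window is less than $0.2R$. Let $H_1$ be a large constant. By Assumption 3, there are a constant $H_2$ and a deterministic index $i\in[k+H_1/h,k+H_2/h]$ such that
$$\sup_t\|(\bar\Psi,\bar D)(t_i+t)-(\bar\Psi,\bar D)(s+t)\|\le\eta/2 .$$
Consider the event
$$(g_k,\dots,g_{i-1})\in\mathcal G_{i-k},\qquad (g_i,\dots,g_{i+m-1})\in\mathcal G_m+h^{-3/8}a.$$
It is independent of $\mathcal F_k$. By (F2), its probability is at least $\frac14e^{-(c'+o(1))L}\ge e^{-cL}$.

Suppose that on this event $\tau>i+m$ and $|y_j|\le R$ for all $j\in[k,i+m]$. By (9), $|\chi|\le Ce^{-c_0H_1}+o(1)$ on $[t_i,t_{i+m}]$. For $H_1$ large enough, Lemma 6 applies and gives $|y_{i+m}|>R$, a contradiction. ∎

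### F. Proof of Lemma 5

Put $Z=|z_k|$. We first show that, for some constant $c_1>0$, the event
$$\mathcal A=\{\tau\le k+m_0\}\cup\{\tau>k+m_0,\ |z_{k+m_0}|^2\ge(1+c_1)Z^2\}$$
satisfies
$$\mathbb P(\mathcal A\mid\mathcal F_k)\ge h^{34}\exp\big(-C/(hZ^2)\big). \tag{13}$$
We condition on $\mathcal F_k$ throughout and put $\nu=\min(\tau,k+m_0)$.

*Reversing the drift.* We will fix a large $\Lambda$ and then a small $\eta$. For $k\le j<\nu$, (5) gives
$$|F_j(g)-F_j(0)|\le C|g|(1+|p_j|+|g|).$$
Call $j$ *active* if $j<\nu$ and $|p_j|\ge\eta Z$. For active $j$, (5) and the bound on $s_j$ give $F_j(0)\ge|p_j|^2/10$. Note also that $|\Psi_jz_j|$ and $|p_j|$ are comparable.

Define $\mathbb Q$ by giving $g_j$ the conditional mean
$$\mu_j=-\Lambda\Psi_jz_j/F_j(0)$$
at active steps, and mean zero otherwise. Then $|\mu_j|\le C\Lambda/(\eta Z)\le1$.

Under $\mathbb Q$, write $z_{j+1}-z_j=h\Gamma_j+M_{j+1}-M_j$, where $\Gamma_j$ is $\mathcal F_j$-measurable and $M$ is a martingale stopped at $\nu$ with $M_k=0$. By (4),
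$$\Gamma_j=\Psi_j^T\big(\Lambda\Psi_jz_j\mathbf 1_{\{j\text{ active}\}}+O(1+|p_j|)\big),$$
with an implied constant independent of $\Lambda$ and $\eta$. Since $\eta Z\ge1$, we can fix $\Lambda$ so that, for active and inactive steps alike,
$$\langle z_j,\Gamma_j\rangle\ge|p_j|^2-C\eta^2Z^2,\qquad|\Gamma_j|\le C(1+|p_j|).$$
These constants do not depend on $\eta$. With $U=h\sum_{k\le j<\nu}|p_j|^2$, expanding the square gives
$$\mathbb E_{\mathbb Q}|z_\nu|^2\ge Z^2+\mathbb E_{\mathbb Q}\big[2U+|M_\nu|^2\big]-C\eta^2Z^2. \tag{14}$$

*Using excitation.* If $\mathbb Q(\tau\le k+m_0)\ge\frac12$, then $\mathbb Q(\mathcal A)\ge\frac12$. Otherwise (8) applies with probability at least $\frac12$, and it gives
$$c_0Z^2\le h\sum_j|W_jz_k|^2\le C\Big(U+\max_j|z_j-z_k|^2\Big)\le C\Big(1+U+\max_j|M_j|^2\Big).$$
By Doob's inequality, $\mathbb E_{\mathbb Q}[U+|M_\nu|^2]\ge3c_1Z^2$ for some $c_1>0$ independent of $\eta$. Fix $\eta$ so small that (14) yields
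$$\mathbb E_{\mathbb Q}|z_\nu|^2\ge(1+2c_1)Z^2.$$

By (5), $|z_{j+1}-z_j|\le Ch(h^{-4}+|g_j|^2)|g_j|$, so $\mathbb E_{\mathbb Q}|z_\nu|^4\le Ch^{-16}Z^4$. Cauchy–Schwarz now gives
$$\mathbb Q\big(|z_\nu|^2\ge(1+c_1)Z^2\big)\ge h^{17}.$$
In both cases $\mathbb Q(\mathcal A)\ge h^{17}$. Since $\sum|\mu_j|^2\le C/(hZ^2)$, (F3) proves (13).

*Iteration.* Apply (13) on successive windows, until $\tau$ occurs or $|z|\ge h^{-5}$. At most $C\ell$ windows are needed. The costs $C/(h(1+c_1)^iZ^2)$ form a geometric series, so all windows succeed with probability at least $\exp(-C/(hZ^2)-C\ell^2)$.

It remains to observe the following:
$$\text{if }|z_j|\ge h^{-5}\text{ and the next }m_0\text{ probes are not clipped, then }\tau<j+m_0. \tag{15}$$
Otherwise $z$ would move by at most $Ch^{-9/2}$ during that window. Then (8) would give a step before $\tau$ with $|p|>h^{-2}$, contradicting (5). The probes are unclipped with probability at least $\frac12$, which completes the proof. ∎

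### G. Proof of Theorem 1

**(a)** Start the clipped process at any index $k$ and from any state. By Assumption 2, there is a deterministic $j\in[k,k+m_0]$ at which $\|\bar\Psi(t_j)\|$ exceeds a fixed positive constant. For $r_0$ small, $\|\Psi_j\|$ is then also bounded below on $\{j<\tau\}$.

Suppose $j<\tau$ and $|z_j|<h^{-1/8}$. Let $a$ be a unit vector maximizing $|\Psi_j^Ta|$, and let $\Lambda$ be a large constant. The event $|g_j-\Lambda h^{-3/8}a|\le1$ has conditional probability at least $e^{-\Lambda^2L}$. On it, (4) and (5) give
$$|z_{j+1}-z_j|\ge C^{-1}\Lambda^3h^{-1/8}\ge2h^{-1/8}.$$
Combining this with Lemma 5 shows that, from any state, failure occurs within time $C\ell$ with probability at least $e^{-CL}$.

Clipping during that time has probability at most $e^{-1/(3h)}\ll e^{-CL}$. The original process therefore satisfies the same conditional bound with an extra factor $\frac12$. Iterating gives (a).

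For $\sigma=\sqrt h$, Lemma 3 shows that $T>e^{cL}$ with probability tending to one whenever $c<\kappa$. Hence (a) implies $\kappa<\infty$. Lemma 1 gives $\kappa>0$.

**(b) and (d).** Clipping is negligible for both statements. For $c<\kappa$, choose $R$ with $\kappa(R)>c$. Lemma 3 gives
$$\mathbb P(\tau\le N)\le Ne^{-cL}. \tag{16}$$
For $c>\kappa$, choose $c'\in(\kappa,c)$ and a large $R$. Lemma 4, followed by Lemma 5, gives on $\{k<\tau\}$
$$\mathbb P(\tau\le k+C\ell/h\mid\mathcal F_k)\ge\exp\big(-c'L-CL/R^2-C\ell^2\big)\ge e^{-cL}. \tag{17}$$
Here the constant multiplying $L/R^2$ comes from Lemma 5 and does not depend on $R$.

Part (b) follows from (16) and repeated use of (17). Part (d) follows from (16) with $N=\lceil\ell^2/h\rceil+1$ and a single use of (17).

**(c)** The upper bound is Lemma 3, applied with an exponent between $c$ and $\kappa$. For the lower bound, use Lemma 1 to choose $R_1$ with $\kappa(2R_1)<c/2$. Repeated use of Lemma 4 shows that, with probability tending to one, either $\tau$ occurs or $|y|>R_1$ before time $e^{cL}$. The first alternative has vanishing probability by (b). ∎

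### H. Proof of Theorem 2

Run the clipped process with the small baseline $s_0=0$,
$$s_k=\min\Big\{h^{-1/10},\ \frac1{2k}\sum_{j<k}|\rho_j(g_j)|^2\Big\}.$$
Theorem 1 applies to it. With probability tending to one, no probe is clipped up to index $\tau$. It therefore suffices to show that, with probability tending to one, the cap $h^{-1/10}$ is never reached before $\tau$.

Call $k<\tau$ *regular* if $|z_k|\le h^{-1/7}$, and *exceptional* otherwise.

*Regular steps.* By (6), $|d_k|\le C$ and $|p_k|\operatorname{Lip}d_k\le C$. Expanding $F_k$ gives
$$\mathbb E[F_k(g_k)g_k\mid\mathcal F_k]=D_k^Tp_k+O(1).$$
The conditional second and fourth moments of $z_{k+1}-z_k$ are $O(h^{10/7})$ and $O(h^{20/7})$. Thus $\Delta_k=|z_{k+1}|^2-|z_k|^2$ satisfies
$$\mathbb E[\Delta_k\mid\mathcal F_k]\le-h|p_k|^2+Ch,\qquad\mathbb E[\Delta_k^2\mid\mathcal F_k]\le Ch^{8/7}.$$
Let $N_k$ be the sum of $\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_j]$ over regular $j<k$. By (F4), $|N_k|\le1+hk$ for all $k$, except with probability $O(h^{1/7})$.

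*Exceptional steps.* By Lemma 5, each exceptional step is followed by $\tau$ within $C\ell/h$ steps with conditional probability at least $\exp(-Ch^{-5/7})$. Their expected total number is therefore at most $(C\ell/h)\exp(Ch^{-5/7})$. Since $5/7<3/4$, there are at most $e^{\kappa L/4}$ of them with probability tending to one. By Lemma 3, with probability tending to one none occurs before index $e^{\kappa L/2}$.

When no probe is clipped, (15) and its proof give $|z_k|\le2h^{-5}$ for all $k\le\tau$. An exceptional step then has $\Delta_k+h|p_k|^2\le h^{-11}$. The exceptional steps before any index $k$ thus contribute at most $hk$ in total.

*Conclusion.* With probability tending to one,
$$|z_k|^2+h\sum_{j<k}|p_j|^2\le C(1+hk)\qquad\text{for all }k\le\tau.$$
Using the first term for $k\le1/h$ and the second for $k>1/h$, we obtain $k^{-1}\sum_{j<k}|p_j|^2\le C$. By (5), the average in the definition of $s_k$ is at most
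$$C\Big(1+\sup_{k\ge1}k^{-1}\sum_{j<k}|g_j|^2\Big).$$
This variable is almost surely finite, and its law does not depend on $h$. It is therefore below $h^{-1/10}$ with probability tending to one. ∎

### I. Proof of Theorem 3

Put $\psi=\|\bar\Psi\|$, $w=\|\bar W\|$ and $\varrho=\psi|Y|$. Between impulses, the inequality $x-1\le x^2/4$ gives
$$\tfrac12\tfrac d{dt}|Y|^2\le|\bar WY|^2\big(\tfrac12|\bar\Psi Y||v|-1\big)\le\tfrac1{16}w^2\psi^2|Y|^4|v|^2.$$
Hence $\frac12|v|^2\ge8\dot\varrho/(w^2\varrho^3)$ whenever $\varrho>0$.

Suppose a control reaches $|Y|\ge R$ from zero, and let $\alpha^2=\sum|a_i|^2$. Then $\alpha>0$, since $Y$ stays at zero without impulses. The jumps of $\varrho$ have total length at most $J=\frac12w^2\alpha^3$. Every level in $(0,\psi R)$ not covered by a jump must be crossed upward continuously. Since $\varrho^{-3}$ is decreasing, the cost is at least
$$\frac{\alpha^2}2+\frac4{w^2}\Big(\frac1{J^2}-\frac1{\psi^2R^2}\Big)=\frac{\alpha^2}2+\frac{16}{w^6\alpha^6}-\frac4{w^2\psi^2R^2}.$$
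This bound is trivially valid when $J\ge\psi R$. The sum of the first two terms on the right is minimized at $\alpha^8=96/w^6$, with value
$$\tfrac23\alpha^2=\tfrac43\,6^{1/4}w^{-3/2}.$$
Letting $R\to\infty$ proves the lower bound.

For the upper bound, apply one impulse of this size along a top left singular vector of $\bar\Psi$, so that $\varrho=J$. Then use $v=-4\bar\Psi Y/|\bar\Psi Y|^2$. This gives $\dot Y=w^2Y$, so every radius is reached. The additional cost is at most $\int_0^\infty8J^{-2}e^{-2w^2t}\,dt=4/(w^2J^2)$, which matches the lower bound. ∎

### J. Proof of Theorem 4

The recursion is exactly $z_{k+1}=z_k-\frac h2|z_k+g_k|^2g_k$, whatever the values of $\sigma$ and $x_k$. Let $\tau'$ be the first index with $|z_k|>h^{-2}$.

Before $\tau'$, estimates (5)–(8) hold with $d_k=0$. The coefficients equal their nominal values, so (9) is not needed. The arguments of Appendices A and D–G therefore apply to $z$ with $\tau'$ in place of $\tau$. They show that $\tau'$ is almost surely finite from every initial condition. From an exact start, they give the assertion for $c<\kappa$ and show that $h^{3/4}\ln\tau'\to\kappa$ in probability.

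Suppose $|z_k|>h^{-2}$ and $|z_k|^{-1/4}\le|g_k|\le|z_k|/2$. Then
$$|z_{k+1}|\ge\tfrac h8|z_k|^{7/4}-|z_k|\ge\tfrac18|z_k|^{5/4}-|z_k|\ge|z_k|^{6/5}.$$
The condition on $g_k$ fails with probability at most $C|z_k|^{-1/4}$. Summing along the resulting doubly exponential sequence shows that it holds for all $k\ge\tau'$ with probability $1-O(\sqrt h)$. This proves the assertion for $c>\kappa$.

On the same event, the identity $x_{k+1}=(1-h)x_k+h\sigma(z_k+g_k)$ gives
$$|x_k|+|x_{k+1}|\ge h\sigma|z_k|/2\to\infty.$$
Divergence thus has probability at least $\frac12$ from every state. By the Markov property and Lévy's zero–one law, it has probability one. ∎
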